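\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,dsfont}
\allowdisplaybreaks
\newcommand{\E}{\mathbb E}
\newcommand{\Pb}{\mathbb P}
\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\newcommand{\M}{\mathcal M}
\newcommand{\mm}{\mathfrak m}
\newcommand{\ind}{\mathds 1}
\newcommand{\jb}[1]{\langle #1\rangle}
\newcommand{\nz}[1]{\|#1\|_{\R/\Z}}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}
\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}

\begin{document}

\title{Stationary Distributions of Stochastic Gradient Descent for Quantile Regression: Uniqueness, Smoothness and Small Divisors}
\author{Claude}
\date{Autonomous unpublished manuscript}
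\maketitle

\begin{abstract}
With a constant learning rate $\eta$, stochastic gradient descent (SGD) for quantile regression is a Markov chain that in general is neither irreducible nor contractive. We show that its long-run behavior depends on the arithmetic of the quantile level and the covariates. Suppose that the conditional distribution of the response is smooth and $\eta$ is small. At every Diophantine quantile level, hence at almost every level, and for every bounded nondegenerate design, the chain has exactly one stationary distribution, and trajectories from every initial point equidistribute to it. This distribution has a density even when the law of every iterate is discrete, and after standardization it is within $O(\sqrt\eta)$ of a Gaussian in total variation. At rational levels we classify all stationary distributions for the usual mixed discrete and continuous designs. Some arithmetic condition is needed: for every $\eta$ we construct a smooth median regression with two covariates whose steps generate a dense group, but which has two stationary distributions of full support. The positive results follow from a general theorem on non-smooth SGD, proved by solving the Poisson equation through an induction on frequency scales.
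\end{abstract}

\begin{IEEEkeywords}
stochastic gradient descent, quantile regression, unique ergodicity, local limit theorem, small divisors
\end{IEEEkeywords}

\section{Introduction}
\IEEEPARstart{S}{tochastic} gradient descent (SGD) \cite{rm} fits a statistical model in one pass over the data. When the learning rate $\eta$ is constant, the iterates form a homogeneous Markov chain. The bias of the algorithm, its fluctuations and the limit of its averages are then described through the stationary distribution of this chain \cite{pflug,ddb,yu}. Such a description presupposes that the stationary distribution is unique and attracts the trajectories. This is usually proved in one of two ways: by showing that two runs approach each other \cite{ddb,zhang}, or by showing that the chain is irreducible \cite{yu}.

Both arguments fail for quantile regression \cite{kb}. If the model has an intercept, the intercepts of two runs keep the same difference modulo $\eta$ forever, however the runs are coupled. If the covariates are discrete, each run stays in a countable set that depends on its initial point. Wei, Li, Chen and Wu \cite{wlcw} observed that this set is a lattice when there are no covariates and the quantile level is rational. They used countable-state Markov chain theory to obtain a stationary distribution, and proved that it is asymptotically normal as $\eta\to0$. They stated a conjecture for irrational levels, and listed quantile regression and convergence rates as open directions.

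With real covariates the lattice disappears even for the median. The chain then moves on a dense set, along which it can wander indefinitely while staying close to the target. This paper develops an ergodic theory for that situation.

\subsection{Our Contributions}
Let $(X_n,Y_n)\in\R^d\times\R$ be i.i.d.\ and let $\tau\in(0,1)$. SGD for the $\tau$-th regression quantile $\theta^*$ is the recursion
\begin{equation}\label{qr}
\theta_{n+1}=\theta_n+\eta X_{n+1}\big(\tau-\ind_{Y_{n+1}\le X_{n+1}^\top\theta_n}\big).
\end{equation}
We assume that $X$ is bounded and that the law of $Y$ given $X$ is smooth. No regularity is imposed on the law of $X$, which may be discrete, continuous or singular. There are three main results.

\textbf{(a)} For Diophantine $\tau$ and small $\eta$, the chain \eqref{qr} has a unique stationary distribution, whatever the design. For rational $\tau$ and the usual designs, the stationary distributions are classified by the cosets of the closed group generated by the steps. From every initial point, the law of $\theta_n$ converges up to a deterministic rotation (Theorems \ref{t:unique}, \ref{t:cyclic} and \ref{t:qr}).

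\textbf{(b)} The stationary distribution has a density, which obeys a local limit theorem with the optimal error $\sqrt\eta$ and has an expansion to every order (Theorem \ref{t:llt}). We deduce the regression form of the conjecture of \cite{wlcw} at Diophantine levels, a Berry--Esseen bound, and a central limit theorem (CLT) for averaged iterates at a fixed learning rate (Corollaries \ref{c:conj} and \ref{c:inf}).

\textbf{(c)} Without an arithmetic condition, uniqueness fails. This happens for arbitrarily small $\eta$, for smooth and nearly Gaussian errors, and for steps that generate a dense group (Theorem \ref{t:counter}).

\subsection{Related Works}
\textbf{Online quantile regression.} The closest work is \cite{wlcw}, which treats rational levels without covariates, also jointly over several coordinates. Zhang, Huo, Chen and Xie \cite{zhang} prove moment bounds for \eqref{qr}; their weak convergence theory for SGD rests on drift and contraction. Wei, Li, Wang and Wu \cite{wlww} bypass stationarity by coupling $(\theta_n-\theta^*)/\sqrt\eta$ with a Gaussian vector over a finite horizon, with an error bound containing the term $\eta^{1/4}$. Their result holds at all levels and under much weaker regularity than ours, but it does not describe the limit $n\to\infty$ at fixed $\eta$.

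\noindent\textbf{Stationary laws of SGD.} Gaussian limits go back to \cite{pflug}, and bias expansions for smooth losses are given in \cite{ddb}. Quantitative Gaussian approximations appear in \cite{wang,seo}, and in total variation for least squares in \cite{liwu}. Scaling limits at flat minima are studied in \cite{zmm}. To our knowledge, none of these results gives uniqueness or a density for \eqref{qr}.

\noindent\textbf{Quasi-periodic random walks.} Sinai \cite{sinai} proved unique ergodicity for the walk on a torus that jumps by $\pm\alpha$ with smooth place-dependent probabilities, when $\alpha$ is Diophantine. See \cite{cg} for all irrational rotations of the circle and \cite{cd} for the Poisson equation and mixing rates. Czudek \cite{czudek} showed that uniqueness can fail on higher-dimensional tori. These walks move along a copy of $\Z$, so the relevant equations can be solved by one-dimensional recursions. The steps of \eqref{qr} generate a group of arbitrary, possibly infinite, rank, and no such reduction is available.

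\noindent\textbf{Techniques.} Our arithmetic condition is a variant of the Diophantine distributions of Breuillard \cite{breuillard}. The induction on scales is in the spirit of KAM theory and multiscale analysis \cite{dk,fs}, and we use the localized Fourier expansions of \cite{sjostrand}. Near each resonant frequency we linearize the equation for the characteristic function, as is done near frequency zero in \cite{wlcw}. The formal expansion is of Talay--Tubaro type \cite{tt}, and the CLT for averages uses the martingale method of \cite{gl}. The counterexample, like that of \cite{czudek}, is built by successive periodic approximations in the manner of \cite{ak}.

\subsection{Notation}
We write $\jb z=(1+|z|^2)^{1/2}$, $e_\xi(z)=e^{i\xi\cdot z}$ and $\nz t=\dist(t,\Z)$. For a measure $\pi$ we write $\pi(f)=\int f\,d\pi$. Throughout, $h=\sqrt\eta$. The letters $c$ and $C$ denote positive constants that may change from line to line. For $g\in C^j(\R^d;\mathbb C)$, put
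\[
\|g\|_j=\max_{|\alpha|\le j}\sup_z e^{-\jb z}|\partial^\alpha g(z)|,\qquad
\|g\|_j^+=\max_{|\alpha|\le j}\sup_z \omega(z)e^{-\jb z}|\partial^\alpha g(z)|,\qquad
\omega(z)=\frac{\jb z}{1+h\jb z}.
\]
Note that $\omega(z)\asymp\min(\jb z,1/h)$, and that $\|g\|_j\le2\|g\|_j^+$ for $h\le1$.

\section{Non-smooth SGD as a Markov Chain}\label{s:setup}
The step in \eqref{qr} is a discontinuous function of $\theta_n$, but its \emph{law} depends smoothly on $\theta_n$. We therefore study a general chain
\begin{equation}\label{chain}
\theta_{n+1}=\theta_n+\eta V_{n+1},\qquad
\Pb(V_{n+1}\in dv\mid\theta_0,\dots,\theta_n)=p(\theta_n,v)\,\nu(dv).
\end{equation}
Here $\nu$ is a probability measure on $\{|v|\le1\}$ and $p(\theta^*,\cdot)=1$, so $\nu$ is the law of the step at the target. Let
\[
m(\theta)=\int v\,p(\theta,v)\nu(dv),\qquad H=-\nabla m(\theta^*),\qquad\Sigma=\int vv^\top\nu(dv).
\]

\begin{assumption}[Smooth step law]\label{a:smooth}
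The function $p$ is smooth in $\theta$, and $|\partial_\theta^\alpha p|^2\le C_\alpha p$ everywhere for each multi-index $\alpha$, including $\alpha=0$.
\end{assumption}

\begin{assumption}[Stability]\label{a:stab}
We have $m(\theta^*)=0$, $\Sigma\succeq cI$ and $(\theta-\theta^*)\cdot m(\theta)\le-c\min(|\theta-\theta^*|^2,|\theta-\theta^*|)$ for all $\theta$.
\end{assumption}

In particular, all $\theta$-derivatives of $p$ are bounded and $z^\top Hz\ge c|z|^2$. Let $\Gamma$ solve $H\Gamma+\Gamma H^\top=\Sigma$, and let $\varphi$ be the density of $\mathcal N(0,\Gamma)$. We work with the standardized chain $Z_n=(\theta_n-\theta^*)/h$. Writing $p_z(v)=p(\theta^*+hz,v)$, its transition operator and generator are
\[
Pf(z)=\int f(z+hv)p_z(v)\nu(dv),\qquad A=(P-I)/\eta .
\]

Let $G$ be the closed subgroup of $\R^d$ generated by $\supp\nu$. Let $G_0\subset G$ be the closed subgroup generated by the differences of points of $\supp\nu$, and fix $v_0\in\supp\nu$. If $Z_0=z_0$, then
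\[
Z_n\in\M_n:=z_0+nhv_0+hG_0\ \subset\ \M:=z_0+hG .
\]
For the scalar quantile with $\tau=p/q$ in lowest terms, $G=q^{-1}\Z$ and $G_0=\Z$, and the $\M_n$ are the cyclic classes of \cite{wlcw}. For irrational $\tau$, $G=\R$ and $G_0=\Z$.

For a probability measure $\mu$ on a Euclidean space, put
\[
d_\mu(\xi)=\|e^{i\xi\cdot v}-1\|_{L^2(\mu)},\qquad\Lambda_\mu=\{\xi:d_\mu(\xi)=0\}.
\]
The function $d_\mu$ is $\Lambda_\mu$-periodic. The group $\Lambda=\Lambda_\nu$ is the annihilator of $G$. Since $\Sigma\succ0$ and $|v|\le1$, its points are at mutual distance at least $2$, and the same holds for the annihilator of $G_0$. Put $\Lambda_h=\Lambda/h$ and
\[
[\xi]=\big(1+\dist(\xi,\Lambda_h)^2\big)^{1/2}\le\jb\xi .
\]
Let $\mm$ be the $hG$-invariant measure on $\M$ with unit average density. This is the normalization for which the Poisson summation formula reads
\begin{equation}\label{psf}
\int F\,d\mm=\sum_{\lambda\in\Lambda_h}e^{-i\lambda\cdot z_0}\int_{\R^d}e_\lambda F\,dz .
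\end{equation}
It is Lebesgue measure when $G=\R^d$. Define $\mm_n$ on $\M_n$ in the same way. By \eqref{psf}, for each $c>0$ the integrals of $e^{-c\jb z}$ against $\mm$ and $\mm_n$ are bounded uniformly in $h\le1$ and $z_0$.

A frequency at which $d_\nu$ is small but nonzero corresponds to an almost conserved quantity of the chain. The last assumption bounds these small divisors from below.

\begin{assumption}[Diophantine steps]\label{a:dio}
There are $\gamma>0$ and an integer $\sigma\ge1$ such that, for $\mu=\nu$ and for $\mu=\nu\otimes\nu$,
\[
d_\mu(\xi)\ge\gamma\dist(\xi,\Lambda_\mu)^{-\sigma}\qquad\text{whenever }\dist(\xi,\Lambda_\mu)\ge1 .
\]
\end{assumption}

The phrase \emph{for small $\eta$} means that $\eta\le\eta_0$ and $\eta^{\sigma/2}\le\gamma$. In the results on \eqref{chain}, $\eta_0$ and all constants depend only on $d$, $\sigma$, the constants in Assumptions \ref{a:smooth} and \ref{a:stab}, and the parameters fixed in the statement. They do not depend on $\gamma$ or on the coset $\M$.

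\section{Theoretical Results}\label{s:theory}
Assumptions \ref{a:smooth}--\ref{a:dio} are in force in this section. Fix an integer $a\ge d+1$, and put $S=a+2\sigma+1$ and $J=a+S+d+1$. For $\rho\ge1$ let
\[
N_\rho(g)=\max_{0\le j\le S}\rho^{-j}\|g\|_{a+j},\qquad N^+_\rho(g)=\max_{0\le j\le S}\rho^{-j}\|g\|^+_{a+j}.
\]
The key lemma inverts $A$ approximately near an arbitrary frequency. The small divisors affect the size of the solution $u$, but not the size of the error $\tilde g$.

\begin{lemma}[Reduction]\label{l:red}
Fix $\varepsilon>0$. There is $C_1$ such that the following holds for small $\eta$. For every $\xi\in\R^d$ and every $g$ with $\|g\|_J\le1$, there are a constant $\kappa$ and functions $u,\tilde g$ on $\R^d$ with
\begin{equation}\label{red}
e_\xi g=\kappa-A(e_\xi u)+e_\xi\tilde g\quad\text{on }\M,
\end{equation}
\[
N_{[\xi]}(\tilde g)\le\varepsilon,\qquad N^+_{[\xi]}(u)\le C_1[\xi]^{2\sigma},\qquad|\kappa|\le C_1\ind_{[\xi]\le C_1}.
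\]
\end{lemma}

\begin{proposition}[Poisson equation]\label{p:poisson}
For small $\eta$ and every real $f$ with $\|f\|_J<\infty$, there are $\kappa\in\R$ and a real function $u$ such that $-Au=f-\kappa$ on $\M$ and $|\kappa|+\|u\|_a\le C\|f\|_J$.
\end{proposition}

The first main result says that the coset is the only quantity the chain conserves.

\begin{theorem}[Stationary distributions]\label{t:unique}
For small $\eta$, each coset $\M$ carries exactly one stationary distribution $\pi$. From every initial point in $\M$, the measures $n^{-1}\sum_{k<n}\delta_{Z_k}$ converge weakly to $\pi$ almost surely. Every stationary distribution on $\R^d$ is a mixture of these distributions. In particular, the stationary distribution is unique if and only if $G=\R^d$.
\end{theorem}

\begin{theorem}[Local limit theorem]\label{t:llt}
There are polynomials $Q_0=1,Q_1,Q_2,\dots$, independent of $\eta$ and $\M$, with the following property. Fix $k,l\ge0$. For small $\eta$, the distribution $\pi$ has a continuous density $\varpi$ with respect to $\mm$, and
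\[
\Big|\varpi(z)-\varphi(z)\sum_{j=0}^k\eta^{j/2}Q_j(z)\Big|\le C\eta^{(k+1)/2}e^{-\jb z},\qquad z\in\M .
\]
If $G=\R^d$, then $\varpi\in C^l$, the same bound holds for all derivatives of order at most $l$, and
\[
\|\pi-\mathcal N(0,\Gamma)\|_{\rm TV}\le C\sqrt\eta .
\]
\end{theorem}

\begin{theorem}[Convergence from a fixed initial point]\label{t:cyclic}
Fix $l\ge0$. For small $\eta$, each $\pi_n:=\varpi\,\mm_n$ is a probability measure. For every $z_0$ and every smooth $f$ that is bounded together with all its derivatives,
\[
\sum_{n\ge0}(n\eta)^l\,\big|\E_{z_0}f(Z_n)-\pi_n(f)\big|^2\le C_f\,\eta^{-1}e^{2\jb{z_0}} .
\]
The constant $C_f$ depends on $f$ only through finitely many of these bounds. If $G_0=G$, then $\pi_n=\pi$ for all $n$.
\end{theorem}

\begin{remark}[Mode of convergence]
If $\nu$ is discrete and $G=\R^d$, the law of $Z_n$ is atomic for every $n$, while $\pi$ has a density. Convergence to $\pi$ in total variation is then impossible, even after averaging over $n$.
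\end{remark}

\section{Online Quantile Regression and Inference}\label{s:qr}
We return to \eqref{qr}, and write $F(t\mid x)=\Pb(Y\le t\mid X=x)$.

\begin{assumption}[Regression model]\label{a:qr}
The covariate is bounded, and after rescaling $|X|\le1$. The function $F(t\mid x)$ is smooth in $t$, and each of its $t$-derivatives is bounded uniformly in $(t,x)$. The target satisfies $\E[X(\tau-F(X^\top\theta^*\mid X))]=0$ and $c\le F(x^\top\theta^*\mid x)\le1-c$. The matrix $H=\E[F'(X^\top\theta^*\mid X)XX^\top]$ is positive definite.
\end{assumption}

The model may be misspecified, and no moment of $Y$ is required. We call $\tau$ \emph{Diophantine} if $\nz{j\tau}\ge\gamma_0j^{-\sigma_0}$ for all $j\ge1$, for some $\gamma_0\in(0,1]$ and some integer $\sigma_0\ge1$. Almost every $\tau$ is Diophantine.

\begin{theorem}[Quantile regression]\label{t:qr}
Under Assumption \ref{a:qr}, the recursion \eqref{qr} satisfies Assumptions \ref{a:smooth} and \ref{a:stab}. It satisfies Assumption \ref{a:dio} in each of the following cases, so that Theorems \ref{t:unique}--\ref{t:cyclic} apply.
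\begin{itemize}
\item[(i)] The level $\tau$ is Diophantine and the design is arbitrary. One can take any $\sigma\ge\sigma_0$ and $\gamma=c\gamma_0$, where $c$ depends on the model but not on $\gamma_0$. Here $G=\R^d$, so the stationary distribution is unique and has a Lebesgue density. Moreover, $G_0=\R^d$ if $\Cov(X)$ is nonsingular, and $G_0=\Z\times\R^{d-1}$ if the first covariate equals $1$ (before rescaling).
\item[(ii)] The level $\tau$ is rational, or more generally algebraic, and $X=(X^{(1)},X^{(2)})$. The block $X^{(1)}$ takes finitely many values, all with algebraic coordinates, and
\[
\limsup_{|\zeta|\to\infty}\E\big|\E(e^{i\zeta\cdot X^{(2)}}\mid X^{(1)})\big|^2<1 .
\]
Either block may be absent.
\end{itemize}
\end{theorem}

Case (ii) allows an intercept, dummy variables and bounded counts, together with continuous covariates that have a joint density.

\begin{remark}[Excluded levels at a given learning rate]
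Fix an integer $K\ge1$, and take $\gamma_0=\eta^K$, $\sigma_0=2$ and $\sigma=2K+2$ in case (i). Consider a range of levels on which Assumption \ref{a:qr} holds uniformly. For each sufficiently small $\eta$, the conclusions then hold outside a set of levels of Lebesgue measure at most $4\eta^K$.
\end{remark}

The next result is the regression form of \cite[Conjecture 1]{wlcw}, for Diophantine levels and small learning rates.

\begin{corollary}[Rational approximation]\label{c:conj}
In case (i), fix a small $\eta$ and let $\tau_j\to\tau$. For all large $j$, the recursion \eqref{qr} at level $\tau_j$ has stationary distributions. Any choice of them converges weakly to the unique stationary distribution at level $\tau$.
\end{corollary}

For inference one needs the law of the last iterate and of the averaged iterates.

\begin{corollary}[Last iterate and averages]\label{c:inf}
Under Assumptions \ref{a:smooth}--\ref{a:dio}, the following hold for small $\eta$ and every initial point.
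\begin{itemize}
\item[(i)] With the supremum taken over convex Borel sets,
\[
\limsup_{n\to\infty}\ \sup_B\Big|\Pb\Big(\frac{\theta_n-\theta^*}{\sqrt\eta}\in B\Big)-\int_B\varphi\Big|\le C\sqrt\eta .
\]
\item[(ii)] Let $\bar\theta_\eta=\theta^*+h\int z\,\pi(dz)$. As $n\to\infty$ with $\eta$ fixed,
\[
\sqrt n\Big(\frac1n\sum_{k<n}\theta_k-\bar\theta_\eta\Big)\xrightarrow{\mathcal D}\mathcal N(0,\Sigma_\eta),\qquad\Sigma_\eta=H^{-1}\Sigma H^{-\top}+O(\sqrt\eta).
\]
There are vectors $\beta_j$, independent of $\eta$ and of the initial point, such that $\bar\theta_\eta=\theta^*+\sum_{j=1}^k\beta_j\eta^j+O(\eta^{k+1})$ for every $k$.
\end{itemize}
\end{corollary}

\begin{remark}[Optimality of the rate]
For the scalar quantile, stationarity gives $\int F(\theta^*+hz)\pi(dz)=\tau$. A Taylor expansion then yields $\beta_1=-\tau(1-\tau)F''(\theta^*)/(4F'(\theta^*)^2)$. So $Q_1\ne0$ when $F''(\theta^*)\ne0$, and the rate $\sqrt\eta$ in Theorem \ref{t:llt} cannot be improved.
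\end{remark}

One might expect uniqueness whenever $G=\R^d$. This is false.

\begin{theorem}[Non-uniqueness]\label{t:counter}
Let $d=2$ and $\tau=1/2$. For every $\eta>0$ there is a correctly specified model satisfying Assumption \ref{a:qr}, with constants that do not depend on $\eta$, such that $G=\R^2$ and \eqref{qr} has two distinct stationary distributions, each with support $\R^2$. The conditional density of $Y$ lies between one half and twice the standard normal density.
\end{theorem}

\section{Proof Sketch of Lemma \ref{l:red}}
The full proof is in Appendix \ref{app:red}. The drift of the chain removes the part of $g$ far from the origin, and a Fourier expansion of the rest reduces the lemma to $g=1$. The character $e_\xi$ is damped at rate $D^2/2$, where $D=d_\nu(h\xi)/h$. There are three steps.

\textbf{Step 1.} Freezing the step law at $\theta^*$ makes $e_\xi$ an eigenfunction of $A$, with an error of order $D$. When $D$ is large, this error is small compared with $D^2$.

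\textbf{Step 2.} When $D$ is bounded, the dynamics carries $\xi$ to a nearby frequency $\xi_0$ at which the part of the error that is linear in $z$ vanishes. The error at $\xi_0$ is of order $hD$. This is not enough, because $D$ can be much smaller than $h$.

\textbf{Step 3.} We remove this error by multiplying $e_{\xi_0}$ by a corrector, which leaves an error of order $hD^2$. The corrector itself solves a Poisson equation, so the argument appears circular. However, the corrector is needed only to relative accuracy $D$, and Assumption \ref{a:dio} gives $D\ge[\xi_0]^{-\sigma}$. That accuracy can be reached using only lower frequencies. An induction over dyadic frequency ranges therefore closes the argument.

\section{Discussion}
We have shown that smoothness of the law of the step, together with a Diophantine condition, can replace both contraction and irreducibility in the stationary theory of SGD. For quantile regression the condition can be placed on the level alone, and it cannot be omitted altogether.

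Several questions remain. Our positive results require a small learning rate, bounded covariates and a globally smooth conditional distribution. They do not cover Liouville levels, so they do not settle \cite[Conjecture 1]{wlcw} for every irrational $\tau$ and every $\eta$. The counterexample has a rational level and a countably infinite design. We do not know whether non-uniqueness can occur at an irrational level, or for a finite design with $G=\R^d$.

\appendices
\section{Auxiliary Lemmas}\label{app:aux}
Appendices \ref{app:aux} and \ref{app:red} use Assumption \ref{a:dio} only for $\mu=\nu$, and need only $|v|\le\sqrt2$. They therefore also apply to a pair of independent copies of the chain. Throughout, $h$ is small. Let $T_t=e^{tA}$ be the transition operator of the chain after a Poisson$(t/\eta)$ number of steps.

\begin{lemma}[Drift]\label{l:drift}
For $1\le\beta\le4$ and $0\le t\le1$,
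\begin{equation}\label{drift}
Pe^{\beta\jb\cdot}(z)\le(1-\eta)e^{\beta\jb z}+C\eta,\qquad T_te^{\beta\jb\cdot}(z)\le Ce^{\beta\jb z-ct\omega(z)} .
\end{equation}
Every coset carries a stationary distribution, and every stationary distribution satisfies $\pi(e^{4\jb\cdot})\le C$.
\end{lemma}
\begin{proof}
Let $U=e^{\Theta(\jb z)}$, where $1/2\le\Theta'\le4$ and $|\Theta''|\le2$. Taylor's formula and Assumption \ref{a:stab} give
\[
AU\le h^{-1}m(\theta^*+hz)\cdot\nabla U+CU\le(C-c_1\omega)U,
\]
where we may take $c_1\le1/2$. For small $h$ we have $c_1\omega\ge C+1$ outside a fixed ball, which gives the first inequality. Next let $U_s=e^{\beta\jb z-c_1s\omega(z)}$ for $0\le s\le1$. Then $AU_s\le CU_s+\partial_sU_s$, so $s\mapsto e^{Cs}T_{t-s}U_s$ is nondecreasing. This gives the second inequality.

The chain is Feller and $\M$ is closed. The Ces\`aro averages of its laws are tight by \eqref{drift}, so they have a stationary limit point on $\M$. Finally, $P^ne^{4\jb\cdot}\le(1-\eta)^ne^{4\jb\cdot}+C$. By bounded convergence, every stationary $\pi$ satisfies $\pi(\min(e^{4\jb\cdot},K))\le C$ for all $K$.
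\end{proof}

\begin{lemma}[Far field]\label{l:far}
Let $1\le L\le1/h$, and let $g$ vanish on $\{|z|\le L\}$. For every $\xi$ we have $e_\xi g=-A(e_\xi u)+e_\xi\tilde g$, where
\[
\|u\|_J^+\le C\|g\|_J,\qquad\|\tilde g\|_J\le Ce^{-cL}\|g\|_J .
\]
The constants do not depend on $\xi$ or $L$.
\end{lemma}
\begin{proof}
For steps $v_1,v_2,\dots$, put $s_n=v_1+\dots+v_n$ and $\ell_n=\prod_{j\le n}p_{z+hs_{j-1}}(v_j)$. Then
\begin{equation}\label{path}
e_{-\xi}P^n(e_\xi g)(z)=\int e^{ih\xi\cdot s_n}g(z+hs_n)\,\ell_n\,d\nu^{\otimes n}.
\end{equation}
Let $I_\alpha(n)=\int|\partial_z^\alpha\ell_n|^2\ell_n^{-1}d\nu^{\otimes n}$. By Assumption \ref{a:smooth}, all derivatives of $\ell_n$ vanish where $\ell_n$ does, and we set $0/0=0$.

Expand $\partial^\alpha\ell_{n+1}$ by the Leibniz rule. The term that leaves the last factor undifferentiated contributes $I_\alpha(n)$ to $I_\alpha(n+1)$. Its cross products with the other terms integrate to zero in $v_{n+1}$, because $\int\partial^\beta p\,d\nu=0$ for $\beta\ne0$. Each of the other terms carries a factor $h$. Hence
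\[
I_\alpha(n+1)\le I_\alpha(n)+C\eta\sum_{\beta<\alpha}I_\beta(n),\qquad\text{so that}\qquad I_\alpha(n)\le C(1+n\eta)^{|\alpha|}.
\]
Put $T_t^\xi g=e_{-\xi}T_t(e_\xi g)$. Differentiate \eqref{path}, and apply the Cauchy--Schwarz inequality in the steps and in their Poisson number. For $t\le1$ this gives
\[
|\partial^\alpha T^\xi_tg|\le C\sum_{\beta\le\alpha}\big(T_t|\partial^\beta g|^2\big)^{1/2}.
\]
Take $u=\int_0^1T_t^\xi g\,dt$ and $\tilde g=T_1^\xi g$. The bound on $u$ follows from \eqref{drift}, since $\int_0^1e^{-ct\omega/2}dt\le C/\omega$. For $\tilde g$, \eqref{drift} gives
\[
T_1\big(e^{2\jb\cdot}\ind_{|\cdot|>L}\big)(z)\le C\min\big(e^{3\jb z-L},e^{2\jb z-c\omega(z)}\big)\le Ce^{2\jb z-cL}.
\]
In the last step we use the first term if $\jb z\le L/2$, and the second otherwise.
\end{proof}

\begin{lemma}[Localized Fourier series]\label{l:block}
Let $\|g\|_{d+1}<\infty$. Then $g=\sum_{k\in\Z^d}e_kg_k$, where $\|g_k\|_J\le C_j\jb k^{-j}\|g\|_j$ for every $j$.
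\end{lemma}
\begin{proof}
Take $\psi\in C_c^\infty((-\pi,\pi)^d)$ with $\psi(0)=1$. Expand $y\mapsto\psi(z-y)g(y)$ in a Fourier series on $z+(-\pi,\pi)^d$, and evaluate at $y=z$. The coefficients are
\[
g_k(z)=(2\pi)^{-d}\int\psi(z-y)g(y)e^{-ik\cdot y}dy .
\]
Derivatives in $z$ fall on $\psi$, and $j$ integrations by parts in $y$ give the bound.
\end{proof}

\section{Proof of Lemma \ref{l:red} and Proposition \ref{p:poisson}}\label{app:red}
Say that $(\mathrm R_\rho)$ holds if the conclusion of Lemma \ref{l:red} holds for all $\xi$ with $[\xi]\le\rho$. We prove $(\mathrm R_\rho)$ for $\rho=2^i/h$ by induction on $i\ge0$, with the same $C_1$ at every stage.

\subsection*{Step 1: $(\mathrm R_\rho)$ gives approximate solutions of the Poisson equation}
By Lemma \ref{l:block}, there is $C_*$ such that, for all $\xi$ and $\tilde g$,
\begin{equation}\label{mass}
\sum_k\jb{\xi+k}^S\|\tilde g_k\|_J\le C\big(\jb\xi^S\|\tilde g\|_{d+1}+\|\tilde g\|_{S+d+1}\big)\le C_*\jb\xi^SN_{[\xi]}(\tilde g).
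\end{equation}
Decreasing $\varepsilon$, we may assume $C_*\varepsilon\le1/2$. We claim that, under $(\mathrm R_\rho)$, every real $f$ with $\|f\|_J\le1$ can be written on $\M$ as $f=\kappa-Au+\tilde f$, where $\kappa,u,\tilde f$ are real and
\begin{equation}\label{approx}
|\kappa|\le M,\qquad\|u\|_j^+\le M\rho^{(j-a-1)_+},\qquad\|\tilde f\|_j\le M\rho^{j-S}\qquad(0\le j\le a+S).
\end{equation}
The constant $M$ depends on $C_1$, but not on $\rho$ or $h$.

Call a pair $(\xi,g)$ a \emph{block}. It represents the function $e_\xi g$, and its \emph{mass} is $\jb\xi^S\|g\|_J$. Start from the block $(0,f)$. To a block with $\jb\xi\le\rho$, apply \eqref{red} and expand $\tilde g$ by Lemma \ref{l:block}. The blocks $(\xi+k,\tilde g_k)$ with $\jb{\xi+k}\le\rho$ pass to the next generation, and the sum $\Delta$ of the others is set aside. By \eqref{mass}, the total mass at least halves in each generation. All processed blocks together therefore have mass at most $2$.

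Consider a processed block of mass $w$. It contributes at most $C_1w$ to $|\kappa|$. Its contribution to $u$ satisfies
\[
\|e_\xi u\|_j^+\le CC_1\jb\xi^{j+2\sigma-S}w\le CC_1\rho^{(j-a-1)_+}w .
\]
For $j\le S$, \eqref{mass} gives $\|\Delta\|_j\le C\rho^{j-S}w$, because $\Delta$ involves only blocks with $\jb{\xi+k}>\rho$. For $S<j\le a+S$, write $\Delta$ as $e_\xi\tilde g$ minus the retained blocks. These have $\jb{\xi+k}\le\rho$, so
\[
\|\Delta\|_j\le C\jb\xi^{j-S}w+C\rho^{j-S}w\le C\rho^{j-S}w .
\]
Summing over all processed blocks and taking real parts proves \eqref{approx}.

Once Lemma \ref{l:red} is proved, the same construction can be run with $\rho=\infty$. Nothing is set aside, and the bound on $u$ for $j\le a$ proves Proposition \ref{p:poisson}.

\subsection*{Step 2: reduction to characters}
Let $\|g\|_J\le1$. Take a smooth cutoff $\psi$ that equals $1$ on the unit ball and is supported in the ball of radius $2$. Let $g^\sharp$ be the $8L\Z^d$-periodization of $\psi(\cdot/L)g$. The translated copies lie farther from the origin than the original one, so $\|g^\sharp\|_J\le C$ uniformly in $L\ge1$. The function $g-g^\sharp$ vanishes on $\{|z|\le L\}$. For a large fixed $L$, Lemma \ref{l:far} treats it with error at most $\varepsilon/3$.

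The Fourier coefficient of $g^\sharp$ at frequency $k$ is at most $C_L\jb k^{-J}$. Since $J=a+S+d+1$, we can discard the frequencies $|k|>K$ at a cost of $\varepsilon/3$ in $\|\cdot\|_{a+S}$, for a fixed $K$. What remains of $e_\xi g$ is a combination of boundedly many characters $e_{\xi+k}$, with $|k|\le K$ and bounded coefficients.

A bounded change of frequency changes $[\xi]$, and the norms in Lemma \ref{l:red}, by bounded factors. It therefore suffices to prove \eqref{red} for $g=1$, with a smaller fixed tolerance $\varepsilon'$.

\subsection*{Step 3: the generator on characters}
Put $w_\xi(v)=(e^{ih\xi\cdot v}-1)/h$ and $D(\xi)=\|w_\xi\|_{L^2(\nu)}=d_\nu(h\xi)/h$. Then $Ae_\xi=(\lambda(\xi)+r_\xi)e_\xi$, where
\[
\lambda(\xi)=\frac1h\int w_\xi\,d\nu,\qquad r_\xi(z)=\frac1h\int w_\xi\,(p_z-1)\,d\nu .
\]
Since $\re w_\xi=-h|w_\xi|^2/2$, we have $\re\lambda(\xi)=-D(\xi)^2/2$. Define
\[
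b(\xi)=\int\im w_\xi(v)\,\nabla_\theta p(\theta^*,v)\,\nu(dv),
\]
so that $|b(\xi)|\le CD(\xi)$. Write $D=D(\xi)$. The derivatives of $p$ are bounded, so Taylor's formula gives, for $|\alpha|\le J$,
\begin{equation}\label{symb}
|\partial^\alpha r_\xi|\le CD\,\omega,\qquad\|\re r_\xi\|_J\le ChD^2,\qquad\|r_\xi-i\,b(\xi)\cdot z\|_J\le Ch(D+D^2).
\end{equation}
Next, $w_{\xi+\zeta}=w_\xi+w_\zeta+hw_\xi w_\zeta$ and $w_\zeta=i\zeta\cdot v+O(h|\zeta|^2)$. Also $\int(\zeta\cdot v)\nabla_\theta p(\theta^*,v)\nu(dv)=-H^\top\zeta$. Hence, uniformly for bounded $D(\xi)$ and bounded $\zeta$,
\begin{equation}\label{shift}
D(\xi+\zeta)=O(1),\qquad b(\xi+\zeta)=b(\xi)-H^\top\zeta+O(h).
\end{equation}

Suppose first that $D(\xi)\ge R$. We have $e_\xi=A(e_\xi/\lambda)-e_\xi r_\xi/\lambda$ and $\|r_\xi/\lambda\|_J\le C/R$. This proves \eqref{red} once $R$ is a large constant. From now on $D(\xi)<R$, and constants may depend on $R$.

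\subsection*{Step 4: transport to a resonant frequency}
We first find $\xi_0$ with $|\xi-\xi_0|\le C$ and $b(\xi_0)=0$.

\emph{Case A: $\dist(h\xi,\Lambda)\le2$.} Let $\xi_0$ be a point of $\Lambda_h$ nearest to $\xi$. Then $b(\xi_0)=0$ and $w_\xi=w_{\xi-\xi_0}$. Since $|h(\xi-\xi_0)\cdot v|<\pi$ and $\Sigma\succeq cI$, we have $R>D(\xi)\ge c|\xi-\xi_0|$. In particular $[\xi]\le C$.

\emph{Case B: $\dist(h\xi,\Lambda)>2$.} By \eqref{shift}, the map $\zeta\mapsto\zeta+H^{-\top}b(\xi+\zeta)$ equals $H^{-\top}b(\xi)+O(h)$, so it sends a fixed ball into itself. Brouwer's theorem gives a fixed point $\zeta$, and we take $\xi_0=\xi+\zeta$. Here $\dist(h\xi_0,\Lambda)\ge1$. Assumption \ref{a:dio} and $\gamma\ge h^\sigma$ therefore give
\begin{equation}\label{lower}
D(\xi_0)\ge h^{-1}[\xi_0]^{-\sigma}.
\end{equation}

In both cases, put
\[
\zeta_t=e^{-tH^\top}(\xi-\xi_0),\qquad\alpha_t=\int_0^t\lambda(\xi_0+\zeta_s)\,ds,\qquad U_t=e^{\alpha_t}e_{\xi_0+\zeta_t}.
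\]
Then $|e^{\alpha_t}|\le1$ and $|\zeta_t|\le Ce^{-ct}$. Moreover, $(\partial_t-A)U_t=-U_tE_t$ with $E_t=r_{\xi_0+\zeta_t}+i(H^\top\zeta_t)\cdot z$. By \eqref{symb} and \eqref{shift}, $\|E_t\|_J\le Ch$. Integrating over $[0,T]$ gives
\[
e_\xi=e^{\alpha_T}e_{\xi_0}-A\int_0^TU_t\,dt+\int_0^TU_tE_t\,dt+e^{\alpha_T}e_{\xi_0}(e_{\zeta_T}-1).
\]
After division by $e_\xi$, the first integral has $\|\cdot\|_J^+$-norm at most $CT$. The last two terms have $\|\cdot\|_J$-norm at most $C(hT+e^{-cT})$. This is below $\varepsilon'/2$ for a large fixed $T$ and small $h$.

It remains to treat $e_{\xi_0}$. In Case A it is constant on $\M$, and it provides the term $\kappa$ in \eqref{red}. When $[\xi]\le1/h+K\le2/h$, Case B does not occur. This proves $(\mathrm R_{1/h})$.

\subsection*{Step 5: the corrector}
Assume $(\mathrm R_\rho)$ for some $\rho\ge1/h$, and consider \eqref{red} for $\rho<[\xi]\le2\rho$. All frequencies that arise from it in Steps 2--4 satisfy $\rho/2\le[\,\cdot\,]\le3\rho$, so we may use the norms $N_\rho$ and $N_\rho^+$.

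Let $\xi_0$ be as in Case B, and write $D,\lambda,r,w$ for the quantities attached to it. In this step $C'$ denotes a constant that may depend on $M$. Since $b(\xi_0)=0$ and $D\le C$, \eqref{symb} gives $\|\im r\|_J\le ChD$. Apply Step 1 to $\im r$:
\[
\im r=\kappa_0-A\chi+\tilde f\quad\text{on }\M,\qquad\kappa_0\in\R .
\]
Put $\delta_v\chi(z)=(\chi(z+hv)-\chi(z))/h$. We use $\|\delta_v\chi\|_j\le C\|\chi\|_{j+1}$ for $j<a+S$. For $j=a+S$ we use $\|\delta_v\chi\|_j\le Ch^{-1}\|\chi\|_j\le C\rho\|\chi\|_j$. Then \eqref{approx} and \eqref{lower} give
\begin{equation}\label{corr}
|\kappa_0|+N_\rho^+(\chi)+\sup_vN_\rho(\delta_v\chi)\le C'hD,\qquad N_\rho(\tilde f)\le C'hD\rho^{-2\sigma-1}\le C'hD^2 .
\end{equation}
From the definition of $A$,
\[
A(e_{\xi_0}\chi)=e_{\xi_0}\Big(A\chi+(\lambda+r)\chi+\int w\,\delta_v\chi\;p_z\,d\nu\Big).
\]
Set $\mu=\lambda+i\kappa_0$. On $\M$ we obtain
\[
A\big(e_{\xi_0}(1+i\chi)\big)=e_{\xi_0}\big(\mu(1+i\chi)+E\big),\qquad
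E=\re r+i\tilde f+i(r-i\kappa_0)\chi+i\int w\,\delta_v\chi\;p_z\,d\nu .
\]
By \eqref{symb} and \eqref{corr}, $N_\rho(E)\le C'hD^2$. In the product $r\chi$, the factor $\omega$ in the bound for $r$ is absorbed by the norm $N_\rho^+(\chi)$. Since $\kappa_0$ is real, $|\mu|\ge D^2/2$. Therefore, on $\M$,
\[
e_{\xi_0}=A\Big(e_{\xi_0}\frac{1+i\chi}{\mu}\Big)-e_{\xi_0}\Big(i\chi+\frac E\mu\Big),
\]
where
\[
N_\rho\Big(i\chi+\frac E\mu\Big)\le C'h,\qquad N^+_\rho\Big(\frac{1+i\chi}\mu\Big)\le C'D^{-2}\le C'h^2\rho^{2\sigma}.
\]
If $h$ is small in terms of $M$, the first quantity contributes less than $\varepsilon'/2$ to the error, and the second is at most $\rho^{2\sigma}$. This proves $(\mathrm R_{2\rho})$.

The constants are chosen in the order $\varepsilon,L,K,\varepsilon',R,T,C_1,M$, and $\eta_0$ is chosen last. None of them depends on $\rho$, so the induction closes. \hfill$\square$

\section{Proof of Theorem \ref{t:unique}}
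Existence follows from Lemma \ref{l:drift}. Let $\|f\|_J<\infty$, and take $\kappa$ and $u$ from Proposition \ref{p:poisson}. Every stationary $\pi$ on $\M$ integrates $u$, so $\pi(f)=\kappa$. This proves uniqueness. Moreover,
\begin{equation}\label{mart}
\eta\sum_{k<n}\big(f(Z_k)-\pi(f)\big)=u(Z_0)-u(Z_n)+\sum_{k<n}\big(u(Z_{k+1})-Pu(Z_k)\big).
\end{equation}
By \eqref{drift}, $\sup_n\E|u(Z_n)|^4<\infty$. The right side is therefore $o(n)$ almost surely, by the martingale strong law and the Borel--Cantelli lemma. Applying this to countably many $f\in C_c^\infty$ gives the weak convergence.

Finally, let $\tilde\pi$ be stationary on $\R^d$, and let $\pi^z$ be the stationary distribution on $z+hG$. For $f\in C_c^\infty$, bounded convergence gives
\[
\tilde\pi(f)=\int\frac1n\sum_{k<n}P^kf\,d\tilde\pi\longrightarrow\int\pi^z(f)\,\tilde\pi(dz).
\]
Hence $\tilde\pi$ is a mixture of the $\pi^z$. \hfill$\square$

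\section{Proof of Theorem \ref{t:llt}}
\emph{An approximate density.} The adjoint of $A$, with respect to both $\mm$ and Lebesgue measure, is
\[
A^*q(z)=h^{-2}\Big(\int q(z-hv)\,p(\theta^*+hz-h^2v,v)\,\nu(dv)-q(z)\Big).
\]
Let $Q$ be a polynomial and $q=Q\varphi$, and expand the integral in powers of $h$. The coefficient of $h$ vanishes, because $\int v\,d\nu=0$ and $\int\nabla_\theta p\,d\nu=0$. The coefficient of $h^2$ is $\frac12\operatorname{tr}(\Sigma\nabla^2q)+\operatorname{div}(qHz)$. Thus
\[
A^*(Q\varphi)=\varphi\sum_{j=0}^kh^jL_jQ+O(h^{k+1}e^{-2\jb z}),\qquad
L_0Q=\tfrac12\operatorname{tr}(\Sigma\nabla^2Q)-(\Gamma H^\top\Gamma^{-1}z)\cdot\nabla Q .
\]
The same remainder bound holds for each derivative. Every $L_jQ$ is a polynomial, and it has mean zero under $\varphi$ because $\int A^*q\,dz=0$ for all $h$.

If $L_0Q=0$, the leading homogeneous part of $Q$ is constant along the flow $e^{-t\Gamma H^\top\Gamma^{-1}}$, which tends to zero. Hence $Q$ is constant. By counting dimensions, $L_0$ is a bijection on the mean-zero polynomials of degree at most any given integer. Define mean-zero polynomials $Q_1,Q_2,\dots$ by $L_0Q_j=-\sum_{i=1}^jL_iQ_{j-i}$, and put $q=\varphi\sum_{j\le k}h^jQ_j$. Then
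\begin{equation}\label{resid}
|\partial^\alpha A^*q|\le C_\alpha h^{k+1}e^{-2\jb z},\qquad\Big|\int q\,d\mm-1\Big|\le Ch^{k+1}.
\end{equation}
The second bound follows from \eqref{psf}, since the nonzero points of $\Lambda_h$ have norm at least $2/h$.

\emph{Fourier decay of the difference.} Take $t=l+d+1$ and $a=t+2\sigma+d+1$. Let $s=\pi-q\,\mm$, and define
\[
B(\xi)=\sup\{|s(e_\xi g)|:\|g\|_J\le1\}.
\]
By Lemma \ref{l:drift}, $B$ is bounded. Integrate \eqref{red} against $s$. Stationarity, \eqref{psf}, \eqref{resid} and $a$ integrations by parts give
\[
|s(A(e_\xi u))|=\Big|\int e_\xi u\,A^*q\,d\mm\Big|\le Ch^{k+1}[\xi]^{2\sigma}\sum_{\lambda\in\Lambda_h}\jb{\xi+\lambda}^{-a}\le Ch^{k+1}[\xi]^{-t}.
\]
The term $\kappa\,s(1)$ satisfies the same bound. Expanding $\tilde g$ by Lemma \ref{l:block}, we get
\[
B(\xi)\le Ch^{k+1}[\xi]^{-t}+C_2\,\varepsilon\sum_{j\in\Z^d}\jb j^{-a}B(\xi+j),
\]
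where $C_2$ does not depend on $\varepsilon$. The bounded weight $W(\xi)=\min([\xi],\rho)^t$ satisfies $W(\xi)\le(2\jb j)^tW(\xi+j)$. For a small fixed $\varepsilon$ it follows that $\sup WB\le Ch^{k+1}+\frac12\sup WB$. Letting $\rho\to\infty$ gives
\[
B(\xi)\le Ch^{k+1}[\xi]^{-l-d-1}.
\]

\emph{Inversion.} Fix $y\in\M$ and let $g=e^{\jb y}\psi(\cdot-y)$, with $\psi$ the cutoff of Step 2 in Appendix \ref{app:red}. Then $\|g\|_J\le C$. By Fourier inversion on the group $hG$, the measure $gs$ has the density
\[
z\mapsto(2\pi)^{-d}\int_{\{\xi:\,[\xi]=\jb\xi\}}e^{-i\xi\cdot z}s(e_\xi g)\,d\xi
\]
with respect to $\mm$. The domain of integration is the Voronoi cell of $\Lambda_h$. This function is $C^l$ on $\R^d$, and its derivatives of order at most $l$ are bounded by $Ch^{k+1}$. Since $g=e^{\jb y}$ near $y$, the pointwise bounds follow. The total variation bound is the case $k=0$. \hfill$\square$

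\section{Proof of Theorem \ref{t:cyclic}}
By continuity, the stationary equation $\varpi(z)=\int\varpi(z-hv)p_{z-hv}(v)\nu(dv)$ holds at every point of $\M$. Translation by $hv$ maps $\mm_n$ to $\mm_{n+1}$ for every $v\in\supp\nu$. Hence $\pi_nP=\pi_{n+1}$.

The total mass of $\pi_0$ is thus a continuous function of $z_0\in\M$ that is invariant under these translations, so it is constant. Since $\mm$ is the average of the measures $\mm_0$ over the compact group $G/G_0$, the constant is $1$.

Now let $\mathbf P=P\otimes P$ be the kernel of two independent copies of the chain. This pair satisfies Assumptions \ref{a:smooth} and \ref{a:stab} with step law $\nu\otimes\nu$, so Proposition \ref{p:poisson} applies to it. Its step group contains $G_0\times G_0$. For $z,z'\in\M_0$, the signed measure $\Xi=(\delta_z-\delta_{z'})^{\otimes2}$ is therefore supported on a single coset. It has total mass zero.

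We may take $f$ real. Starting from $F_0=f\otimes f$, apply Proposition \ref{p:poisson} $l+2$ times, with decreasing values of $a$. This gives functions $F_i$ such that $(I-\mathbf P)F_{i+1}-F_i$ is constant on that coset and $\|F_i\|_0\le C_f\eta^{-i}$. Put $b_n^{(i)}=\Xi(\mathbf P^nF_i)$. Then
\[
b_n^{(0)}=\big(P^nf(z)-P^nf(z')\big)^2,\qquad b_n^{(i)}=b_n^{(i+1)}-b_{n+1}^{(i+1)},
\]
and each sequence $b^{(i)}$ is bounded, by \eqref{drift}.

Suppose that $i\le l$ and $b^{(i)}\ge0$. Then $b^{(i+1)}$ is nonincreasing. Its partial sums are differences of terms of $b^{(i+2)}$, so they are bounded, and $b^{(i+1)}$ tends to zero. Thus $b_n^{(i+1)}=\sum_{j\ge n}b_j^{(i)}\ge0$. By induction,
\[
\sum_{n\ge0}\binom{n+l}{l}\big(P^nf(z)-P^nf(z')\big)^2=b_0^{(l+1)}\le C_f\,\eta^{-l-1}\big(e^{\sqrt2\jb z}+e^{\sqrt2\jb{z'}}\big).
\]
Finally,
\[
\E_{z_0}f(Z_n)-\pi_n(f)=\int\big(P^nf(z_0)-P^nf(z')\big)\pi_0(dz').
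\]
Minkowski's inequality and the bound $\varpi\le Ce^{-\jb\cdot}$ complete the proof. \hfill$\square$

\section{Proof of Theorem \ref{t:qr} and Corollary \ref{c:conj}}
\emph{Assumptions \ref{a:smooth} and \ref{a:stab}.} The step is $V=X(\tau-I)$ with $I=\ind_{Y\le X^\top\theta}$. The likelihood ratio of $(X,I)$ at $\theta$ against $\theta^*$ equals
\[
\frac{F(x^\top\theta\mid x)}{F(x^\top\theta^*\mid x)}\quad\text{if }I=1,\qquad\frac{1-F(x^\top\theta\mid x)}{1-F(x^\top\theta^*\mid x)}\quad\text{if }I=0 .
\]
The Landau--Kolmogorov inequality on a half-line states that $\|g^{(j)}\|_\infty^2\le C_j\|g\|_\infty\|g^{(2j)}\|_\infty$. Apply it to $F$ on $(-\infty,t]$ and to $1-F$ on $[t,\infty)$. By monotonicity, $|F^{(j)}(t)|^2\le C\min(F(t),1-F(t))$ for $j\ge1$. The likelihood ratio therefore satisfies the inequalities of Assumption \ref{a:smooth}. By Jensen's inequality, so does its conditional expectation given $V$, which is $p$.

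The matrix $-\nabla m(\theta)=\E[F'(X^\top\theta\mid X)XX^\top]$ is positive semidefinite everywhere, and at least $H/2$ near $\theta^*$. Integrating along rays gives the drift condition. Also $\Sigma\succeq c\,\E XX^\top\succ0$.

In checking Assumption \ref{a:dio}, periodicity allows us to assume that the frequency has norm equal to its distance from $\Lambda_\mu$.

\emph{Case (i).} Let $j$ be an integer nearest to a real number $t$. If $j=0$, then $\nz t=|t|$. Otherwise $\nz t+\nz{\tau t}\ge\nz{\tau j}$. In both cases
\begin{equation}\label{scalar}
\nz t+\nz{\tau t}\ge\gamma_0|t|(1+|t|)^{-\sigma_0-1}.
\end{equation}
Put $t=\xi\cdot X/2\pi$. Under $\nu$, both values of $I$ have conditional probability at least $c$ given $X$. Hence
\[
d_\nu(\xi)^2\ge c\,\E\big(\nz t^2+\nz{\tau t}^2\big)\ge c\gamma_0^2|\xi|^2\jb\xi^{-2\sigma_0-2}.
\]
This shows that $\Lambda=\{0\}$, and gives the required bound for $\nu$.

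For $\mu=\nu\otimes\nu$ and a frequency $(\xi,\xi')$, put $t'=\xi'\cdot X'/2\pi$, with $X'$ an independent copy of $X$. In the same way,
\[
d_\mu(\xi,\xi')^2\ge c\,\E\big(\nz t^2+\nz{t'}^2+\nz{\tau(t+t')}^2\big).
\]
Let $\delta=\gamma_0^{-1}\jb{(\xi,\xi')}^{\sigma_0+1}d_\mu(\xi,\xi')$. Applying \eqref{scalar} to $t+t'$ gives
\[
\operatorname{Var}t+\operatorname{Var}t'+(\E t+\E t')^2+\E\nz t^2\le C\delta^2 .
\]
If $\Cov(X)$ is nonsingular, then $|(\xi,\xi')|\le C\delta$. Otherwise, since $\E XX^\top\succ0$, the kernel of $\Cov(X)$ is spanned by a vector $x_*$ with $x_*\cdot X=1$ almost surely. The display then puts $(\xi,\xi')$ within $C\delta$ of $2\pi\Z(x_*,-x_*)$, which is contained in $\Lambda_\mu$. In both cases $\dist((\xi,\xi'),\Lambda_\mu)\le C\delta$, which is the required bound. Taking $\delta=0$ identifies $\Lambda_\mu$. This also identifies $G_0$, whose annihilator is $\{\xi:(\xi,-\xi)\in\Lambda_\mu\}$.

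\emph{Case (ii).} Let $\Delta$ be the difference of two copies of $X^{(2)}$ that are conditionally independent given $X^{(1)}$. Put
\[
\Psi(\zeta)=\E(1-\cos\zeta\cdot\Delta)=1-\E\big|\E(e^{i\zeta\cdot X^{(2)}}\mid X^{(1)})\big|^2 .
\]
By hypothesis, $\Psi$ is bounded away from zero at infinity. Its zero set is a bounded group, hence $\{0\}$. Therefore $\Psi(\zeta)\ge c\min(1,|\zeta|^2)$. The measure $\nu$ dominates a multiple of the law of $\tau X$, so its characteristic function satisfies $1-|\hat\nu(\xi)|\ge c\Psi(\tau\xi^{(2)})$.

Let $\mu$ be $\nu$ or $\nu\otimes\nu$. Split a frequency $\xi$ with $|\xi|=\dist(\xi,\Lambda_\mu)\ge1$ into the coordinates $\xi^{(1)}$ and $\xi^{(2)}$ of the two types. We may assume that $\delta=d_\mu(\xi)$ is smaller than a fixed constant. Since $\delta^2\ge2(1-|\hat\mu(\xi)|)$, we get $|\xi^{(2)}|\le C\delta$, and hence $d_\mu(\xi^{(1)},0)\le C\delta$.

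Let the rows of a matrix $\mathsf B$ be the finitely many values of the first block of the step. This matrix is injective and has algebraic entries. Some integer vector $j$ satisfies $|\mathsf B\xi^{(1)}/2\pi-j|\le C\delta$. If $j$ were in the range of $\mathsf B$, we would have $\dist(\xi,\Lambda_\mu)\le C\delta<1$, a contradiction. The range is the common kernel of finitely many linear forms with algebraic coefficients, so one of these forms is nonzero at $j$. By Liouville's inequality, a nonzero value of such a form at an integer vector $j$ has modulus at least $c|j|^{-\sigma}$, for some $\sigma$ depending on the form. Since $|j|\le C|\xi|$, we conclude that $\delta\ge c|\xi|^{-\sigma}$.

\emph{Corollary \ref{c:conj}.} Standardize all the chains around the target at level $\tau$, and let $P_j$ be the kernel at level $\tau_j$. Changing the level moves each step by at most $h|\tau_j-\tau|$. By \eqref{drift}, $P_je^{\jb\cdot}\le(1-\eta/2)e^{\jb\cdot}+C\eta$ for large $j$. As in Lemma \ref{l:drift}, stationary distributions exist and form a tight family. Also $P_jf\to Pf$ uniformly for bounded Lipschitz $f$. Every limit point is therefore stationary for $P$, and it equals $\pi$ by Theorem \ref{t:unique}. \hfill$\square$

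\section{Proof of Corollary \ref{c:inf}}
(i) Let $B^\delta$ and $B^{-\delta}$ be the outer and inner parallel sets of $B$. Choose smooth functions with
\[
\ind_{B^{-h}}\le f_-\le\ind_B\le f_+\le\ind_{B^h},
\]
whose derivatives are bounded independently of $B$. By Theorem \ref{t:cyclic} with $l=1$, $\E f_\pm(Z_n)-\pi_n(f_\pm)\to0$ uniformly in $B$. By Theorem \ref{t:llt}, replacing $\pi_n$ by $\varphi\,\mm_n$ costs at most $Ch$.

The annihilator of $G_0$ is $2$-separated, so $G_0$ has bounded covering radius. Lebesgue measure is thus an average of translates of $\mm_n$ by vectors of length at most $Ch$. Hence $\int_{B^h}\varphi\,d\mm_n\le\int_{B^{Ch}}\varphi\,dz+Ch$, and similarly from below. It remains to use the standard bound $\int_{B^\delta\setminus B^{-\delta}}\varphi\le C\delta$, valid for all convex $B$ \cite{br}.

(ii) Apply \eqref{mart} to the coordinates of $z$. The martingale increments have bounded fourth moments. Their conditional covariance is a continuous function of $Z_k$, bounded by $Ce^{2\jb{Z_k}}$. Its time average converges in probability, by Theorem \ref{t:unique} and \eqref{drift}. The martingale CLT gives the stated limit, with
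\[
\Sigma_\eta=h^{-2}\int\Cov_z(u(Z_1))\,\pi(dz).
\]
The function $z+A(H^{-1}z)=z+h^{-1}H^{-1}m(\theta^*+hz)$ has $\|\cdot\|_J$-norm at most $Ch$. By Proposition \ref{p:poisson}, we can therefore take $u=H^{-1}z+\tilde u$ with $\|\tilde u\|_1\le Ch$. Then
\[
h^{-1}\big(u(z+hv)-u(z)\big)=H^{-1}v+O(he^{\jb z}),
\]
which gives the estimate for $\Sigma_\eta$.

Finally, the formula for $A^*$ is invariant under $(h,z)\mapsto(-h,-z)$, so $Q_j$ has the parity of $j$. Theorem \ref{t:llt} and \eqref{psf} then give the expansion of $\bar\theta_\eta$, with $\beta_j=\int zQ_{2j-1}\varphi\,dz$. \hfill$\square$

\section{Proof of Theorem \ref{t:counter}}
We work in the original coordinates $\theta=(\theta^1,\theta^2)$, with $\theta^*=0$. Let $\Phi$ be the standard normal distribution function, and let $\mathbf e_1,\mathbf e_2$ be the coordinate vectors. All models below satisfy $|X|\le2$, $\Pb(X=\mathbf e_i)\ge1/4$, $F(\cdot\mid\mathbf e_i)=\Phi$, and
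\begin{equation}\label{class}
F(0\mid x)=\tfrac12,\qquad\tfrac12\Phi'\le F'(\cdot\mid x)\le2\Phi',\qquad\|(F(\cdot\mid x)-\Phi)^{(j)}\|_\infty\le(j!)^3\quad(j\ge0).
\end{equation}
After rescaling $X$, they satisfy Assumption \ref{a:qr} with absolute constants. In each of them, the expected one-step change of $|\theta|^2$ is at most $-c\eta|\theta|+C_\eta$. Summing over time and truncating shows that every stationary distribution has first moment at most $C'_\eta$. All stationary distributions that occur below therefore lie in one tight family.

Call a model \emph{periodic} if it has finitely many design points and its steps $\pm\eta x/2$ generate a lattice
\[
\mathcal L=\tfrac\eta2\big(N_1^{-1}\Z\times N_2^{-1}\Z\big),\qquad N_1,N_2\in\mathbb N .
\]
On each coset $y+\mathcal L$ the chain is irreducible, and it is positive recurrent by Foster's criterion. Let $\mu_y$ be its stationary distribution. Tightness and uniqueness show that $\mu_y$ is weakly continuous in $y\in\R^2/\mathcal L$.

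Start from the periodic model in which $X$ is uniform on $\{\mathbf e_1,\mathbf e_2\}$. Distinct cosets are disjoint closed sets. So there are a bounded continuous function $f$ and cosets $y,y'$ with
\begin{equation}\label{gap}
\mu_y(f)-\mu_{y'}(f)>1 .
\end{equation}
We keep $f$ fixed and refine the lattice while preserving \eqref{gap}.

\emph{The $n$-th refinement.} We describe the refinement of the second coordinate; the first is symmetric. Write $y=(y_1,y_2)$ and $y'=(y_1',y_2')$. By continuity we may assume that $0,y_i,y_i'$ are distinct modulo $\eta/(2N_i)$, for $i=1,2$. Choose functions $g_i$ of period $\eta/(2N_i)$ with $g_i(0)=0$, such that:
\begin{itemize}
\item $g_1(y_1)=-1$ and $g_1(y_1')=1$;
\item modulo its period, $g_2$ attains its maximum $1$ only at $y_2$, and its minimum $-1$ only at $y_2'$.
\end{itemize}
Let $\psi$ be a compactly supported cutoff on $\R$ that equals $1$ near $0$, and put $g_{i,L}=g_i\,\psi(\cdot/L)$. We take $g_1,g_2,\psi$ in the Gevrey class of order $2$, so that their $j$-th derivatives are at most $C^{j+1}(j!)^2$.

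Let $\epsilon=1/(kN_2)$ with an integer $k\ge2$. For $i=1,2$, remove probability $2^{-n-2}$ from the design point $\mathbf e_i$, and divide it equally between the new points
\[
x_{i,s}=\mathbf e_i+s\epsilon\,\mathbf e_2,\qquad F(\cdot\mid x_{i,s})=\Phi-s\delta g_{i,L},\qquad s=\pm1 .
\]
Here $\delta=\delta(L)>0$ is so small that \eqref{class} holds. The new model is periodic, with $N_2$ replaced by $kN_2$. Let $\mu_y^{L,\epsilon}$ be its stationary distribution on the coset through $y$. We claim that
\begin{equation}\label{limit}
\lim_{L\to\infty}\limsup_{\epsilon\to0}|\mu_y^{L,\epsilon}(f)-\mu_y(f)|=0,
\end{equation}
and likewise for $y'$.

Fix $L$. The two new conditional laws attached to $\mathbf e_i$ average to $\Phi$. So, as $\epsilon\to0$, the new kernel applied to a bounded Lipschitz function converges locally uniformly to the old one. Any limit point $\mu^L$ of $\mu_y^{L,\epsilon}$ is therefore stationary for the old model. It is supported on the set where $\theta^1\equiv y_1$ modulo $\eta/(2N_1)$.

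Let $\phi(\theta^2)$ be smooth with period $\eta/(2N_2)$. The old steps leave it unchanged. Given $X=x_{i,s}$, its expected change is
\[
\tfrac12\eta\epsilon\,\phi'(\theta^2)\Big(s\big(1-2\Phi(x_{i,s}^\top\theta)\big)+2\delta g_{i,L}(x_{i,s}^\top\theta)\Big)+O(\epsilon^2).
\]
The sum of these expressions over $i$ and $s$ has mean zero under $\mu_y^{L,\epsilon}$. Divide by $\epsilon$ and let $\epsilon\to0$. The terms containing $\Phi$ cancel, and we obtain
\[
\int\phi'(\theta^2)\big(g_{1,L}(\theta^1)+g_{2,L}(\theta^2)\big)\,d\mu^L=0 .
\]
Now let $\mu$ be a limit point of such measures $\mu^L$ as $L\to\infty$. It is stationary for the old model, it is supported where $\theta^1\equiv y_1$, and
\[
\int\phi'(\theta^2)\big(1-g_2(\theta^2)\big)\,d\mu=0\qquad\text{for all }\phi .
\]
Let $\bar\mu$ be the law of $\theta^2$ modulo $\eta/(2N_2)$ under $\mu$. The last identity says that $(1-g_2)\bar\mu$ is a multiple of Lebesgue measure on the circle. Since $1/(1-g_2)$ is not integrable near $y_2$, the multiple is zero. Thus $\bar\mu=\delta_{y_2}$, and so $\mu=\mu_y$. This proves \eqref{limit}. For $y'$, the same argument applies with $1+g_2$ in place of $1-g_2$.

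Choosing $L$ large and then $\epsilon$ small, the refined model again satisfies \eqref{gap}.

\emph{The limit.} Perform the refinements for $n=1,2,\dots$, alternating between the two coordinates. The total probability removed from each $\mathbf e_i$ is $1/4$. The kernels converge in total variation, uniformly in $\theta$, to the kernel of a model satisfying \eqref{class}. Along a subsequence, the two measures in \eqref{gap} converge to stationary distributions $\mu$ and $\mu'$ of this model, with $\mu(f)-\mu'(f)\ge1$.

The steps of the limiting model generate a group that contains all the lattices $\mathcal L$, so $G=\R^2$. Every step $\pm\eta x/2$ has positive probability from every state. The supports of $\mu$ and $\mu'$ are therefore invariant under a dense group of translations, and both equal $\R^2$. \hfill$\square$

\end{document}
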